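\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rque}{Remark}[section]
\newtheorem{assump}{Assumptions}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Wb}{\overline{W}}

\title{\textbf{Undetected Excess Trades-Through: a Randomized CUSUM Optimal at Every Horizon for Cox Flows with Simultaneous Jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much liquidity can be taken from an order book before a monitor notices? We consider a flow of trades-through with known reference intensities, in which up to $D$ events occur at once. From an unknown time, the intensities are raised by arbitrary factors that may react to the observations. A detector is scored, in Lorden's worst-case manner, by the expected number of excess events up to its alarm. We prove that a CUSUM of the total count with a randomized alarm has the smallest false alarm probability, at every horizon simultaneously, among all rules with no larger score. This holds in calendar time for Cox flows whose intensity paths are known at the outset. It holds in compensator time for flows with independent identically distributed depths and any predictable arrival rate, including marked Hawkes flows. For the latter class we compute the value explicitly, and show that the ordinary CUSUM is exactly minimax against adaptive decreases under a run length constraint. For arbitrary predictable intensities, the minimax excess lies between $\sqrt\gamma$ and $\sqrt\gamma+D$, where $\gamma$ is the required mean sum of squared depths up to a false alarm.
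\end{abstract}

{\small\noindent\textbf{Keywords:} Liquidity Risk, Quickest Detection, Minimax Optimality, Simultaneous Jumps, Finite Horizon, Stochastic Order, Marked Hawkes Processes.}

\section{Introduction}

A participant who consumes a large amount of liquidity has good reason to hide it. In Kyle's model \cite{kyle}, he does so by adapting his trading rate to the flow that the market observes. In a limit order book, the consumption is recorded by trades-through, the events that exhaust a price limit \cite{pomponio}. They cluster in time and are well described by Hawkes processes \cite{toke}. They also arrive in batches, since an order that sweeps $z$ limits produces $z$ of them at once.

Chevalier, Hafsi and Ly Vath \cite{chl} propose to monitor liquidity with a CUSUM of the total number of trades-through. They measure performance in numbers of events, and seek exact optimality for Cox processes with simultaneous jumps on a finite horizon. Their disorder multiplies all intensities by a known constant, and their argument treats the statistic as a log-likelihood ratio. That interpretation fails when jumps coincide, and so does the resulting run length formula (Remark \ref{r:source}). It is therefore natural to ask what their statistic does optimize, and what can be guaranteed when the disorder is neither known nor constant.

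Exact results in minimax detection usually rest on a single post-change law. Page's CUSUM \cite{page} is optimal for Lorden's criterion \cite{lorden} with independent observations \cite{moustakides,ritov}. The same is true for a proportional change in a simple point process, by El Karoui, Loisel and Salhi \cite{els}, and for a change between two L\'evy processes, by Figueroa-L\'opez and \'Olafsson \cite{flo}. Robust versions reduce a class of alternatives to a least favourable one \cite{uvm}, which requires the class to be separated from the reference law. Wang et al.\ \cite{wang} study likelihood-based procedures for Hawkes networks. These optimality theorems constrain the mean run length. On a finite horizon one expects boundaries that depend on the remaining time, as in the Bayesian problem of Gapeev and Peskir \cite{gp}.

Another line of work asks how much damage an attacker can do before being detected. Urbina et al.\ \cite{urbina} compare given detectors by plotting undetected impact against time between false alarms. Huang, Wang and Poor \cite{hwp} study covert communication against standard change-point tests. Closest to our question, Ramtin, Nain and Towsley \cite{rnt1,rnt2} let the post-change parameter depend on the false alarm level, and analyse asymptotically the CUSUM tuned to it. In their Brownian model the largest damage is of the order of the square root of the run length. Their attack is constant in time and known to the detector.

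In this paper the intensity of each depth may be multiplied by its own predictable process, and we optimize over all detectors. Time to detection is no longer a useful score, because the disorder can be arbitrarily faint. We count instead the trades-through in excess of the reference rate, or of a tolerated multiple of it. For a constant multiplier this is the criterion of \cite{chl,els} up to a constant factor. With known reference intensities and depths bounded by $D$, we obtain the following.
\begin{enumerate}
\item For increases, one rule is best at every horizon (Theorem \ref{t:main}). It is the CUSUM of \cite{chl}, capped at its threshold, with an alarm probability proportional to the overflow. Every rule with no larger excess raises its false alarm stochastically earlier. The comparison is in calendar time for Cox flows with intensity paths known at time zero. It is in compensator time for flows with i.i.d.\ depths, whatever their self-excitation. Omitting the randomization costs at most $D$ events.
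\item For decreases and i.i.d.\ depths, the unmodified CUSUM of \cite{chl} is exactly minimax under a run length constraint (Theorem \ref{t:down}). With i.i.d.\ depths the values of both problems are explicit (Theorem \ref{t:arl}).
\item For arbitrary predictable intensities, the minimax excess obeys a square-root law with an additive error of at most $D$ (Theorem \ref{t:sqrt}). By contrast, with i.i.d.\ depths, a CUSUM tuned to a fixed increase lets through an excess proportional to its run length (Proposition \ref{p:leak}).
\end{enumerate}
We know of no earlier theorem in which a CUSUM rule is exactly optimal at all horizons at once.

The proof attaches to each detector a budget, the excess that can still be obtained against it. This is an upper Snell envelope, as in \cite{fk}, and it plays the role of the agent's continuation value in dynamic contracting \cite{ds}. In particular, a minimal penalty at each jump, combined with downsizing or random termination below a floor, appears in Biais, Mariotti, Rochet and Villeneuve \cite{bmrv} and in Myerson \cite{myerson}. The step that gives all horizons is a closed, order-preserving system of inequalities for the truncated means of the budget. Its conclusion is akin to Hajek's convex comparison of diffusions \cite{hajek}.

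Section \ref{s:model} describes the flow and the disorders. Section \ref{s:detect} defines the criterion and states the optimality results. Section \ref{s:sqrt} quantifies the excess that can be hidden. The proofs are in the appendix.

\section{Trades-Through Modelling and Adaptive Disorders}\label{s:model}

Let $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfy the usual conditions. The measure $\PP$ describes the market without disorder. Fix an integer $D\ge1$. For $z=1,\dots,D$, let $J^z$ count the orders of depth $z$, that is, those which exhaust exactly $z$ limits. The $J^z$ are simple counting processes without common jumps, with predictable intensities $\lambda^z$. The total number of trades-through and its compensator are
\[
N(t)=\sum_{z=1}^D zJ^z(t),\qquad \Lambda(t)=\int_0^t\sum_{z=1}^D z\lambda^z(s)\,\dd s .
\]
These are the processes $\sum_iN^i$ and $\sum_i\Lambda^i$ of \cite{chl}, with $N^i=\sum_{z\ge i}J^z$. We write $T_n$ and $Z_n$ for the time and depth of the $n$-th order.

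\begin{assump}\label{a:standing}
The following hold throughout.
\begin{enumerate}
\item $\lambda^D>0$, $\Lambda(t)<\infty$ for all $t$, and $\Lambda(\infty)=\infty$.
\item For each $n$ there is an $\F_{T_n}$-measurable variable $\xi_n$, uniform on $(0,1)$ and independent of $\F_{T_n-}\vee\sigma(Z_n)$.
\end{enumerate}
\end{assump}

The second assumption lets the monitor draw a fresh random number after each order. We call $\Lambda$ the \emph{activity time}. In that time scale $J^z$ has intensity
\begin{equation}\label{e:nu}
\nu^z(s)=\frac{\lambda^z}{\sum_y y\lambda^y}\big(\Lambda^{-1}(s)\big),\qquad\text{so that}\quad \sum_z z\nu^z(s)=1 .
\end{equation}
The exact results concern two classes of flows.
\begin{itemize}
\item[(Cox)] The paths of $\lambda^1,\dots,\lambda^D$ are $\F_0$-measurable.
\item[(IID)] $\lambda^z(t)=p_z\lambda(t)$, where $(p_z)$ is a fixed probability vector and $\lambda$ is any predictable process.
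\end{itemize}
Condition (Cox) is the definition of a doubly stochastic Poisson process in \cite{bremaud}. It allows a different intraday profile for each depth, taken for instance from a reference day. Condition (IID) allows any dependence of the arrival rate on past times, sides, depths and volumes. It covers marked Hawkes models in which all orders share one depth distribution. In both cases $\nu$ is $\F_0$-measurable, and under (IID) it is the constant $\nu^z=p_z/\sum_y yp_y$.

\begin{defi}[Adaptive disorder]
For $K>1$, let $\mathcal R^+_K$ be the set of predictable processes $\rho=(\rho^1,\dots,\rho^D)$ with $1\le\rho^z\le K$, and $\mathcal R^-_K$ the set of those with $1/K\le\rho^z\le1$. Put $\mathcal R^\pm=\bigcup_K\mathcal R^\pm_K$. The density process of the disorder $\rho$ is the stochastic exponential
\[
L^\rho=\mathcal E\Big(\sum_z\int_0^\cdot(\rho^z-1)(\dd J^z-\lambda^z\dd t)\Big).
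\]
\end{defi}

Let $\mathcal S$ be the set of stopping times $\sigma$ with $\Lambda(\sigma)$ bounded. For $\sigma\in\mathcal S$, the variable $L^\rho(\sigma)$ defines a probability $\PP^\rho$ on $\F_\sigma$, under which $J^z$ has intensity $\rho^z\lambda^z$ and the $\xi_n$ remain uniform \cite{bremaud}. For $\theta\le\sigma$, the conditional expectation $\E^\rho[\,\cdot\mid\F_\theta]$ involves $\rho$ only after $\theta$. It therefore describes a disorder that starts at $\theta$. For a self-exciting flow, $\lambda^z$ is always evaluated along the observed path.

\section{Sequential Change-Point Detection: an Optimal Scheme for All Horizons}\label{s:detect}

Fix a tolerance $\beta>0$ and put $U=N-\beta\Lambda$. We take $\beta\ge1$ for increases and $\beta\le1$ for decreases.

\begin{defi}[Undetected excess and deficit]
For a stopping time $\tau$, let
\begin{equation}\label{e:crit}
C^\pm_\beta(\tau)=\sup_{\rho\in\mathcal R^\pm}\ \sup_{\substack{\theta,\sigma\in\mathcal S\\ \theta\le\sigma}}\ \operatorname{ess\,sup}\ \E^\rho\Big[\pm\int_{\tau\wedge\theta}^{\tau\wedge\sigma}\sum_z z\big(\rho^z(t)-\beta\big)\lambda^z(t)\,\dd t\ \Big|\ \F_\theta\Big].
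\end{equation}
By compensation, the integral may be replaced with $U(\tau\wedge\sigma)-U(\tau\wedge\theta)$.
\end{defi}

The basic case is $\beta=1$. Then $C^+_1(\tau)$ is the largest expected number of trades-through that a disorder can add up to the alarm, over all starting times, histories and strategies. For $\beta>1$, only the flow above $\beta$ times the reference rate is charged.

\begin{rque}
For a constant multiplier $\rho>\beta$, the conditional expectation in \eqref{e:crit} equals
\[
(1-\beta/\rho)\,\E^\rho[N(\tau\wedge\sigma)-N(\tau\wedge\theta)\mid\F_\theta].
\]
Hence the Lorden delay of \cite{chl,els}, counted in events, is at most $\rho\,C^+_\beta(\tau)/(\rho-\beta)$ for all $\rho>\beta$ at once.
\end{rque}

\begin{rque}
The filtration need not be generated by the orders, so competing rules may be randomized. A rule with private random numbers is covered by adding only the indicator of its alarm to the filtration, which leaves the intensities unchanged.
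\end{rque}

\begin{defi}[CUSUM rules]\label{d:rules}
Let $m\ge0$. The ordinary CUSUM processes and stopping times are
\begin{align*}
\hat U(t)&=U(t)-\inf_{s\le t}U(s),& \hat T_m&=\inf\{t:\hat U(t)>m\},\\
\widetilde U(t)&=\sup_{s\le t}U(s)-U(t),& \widetilde T_m&=\inf\{t:\widetilde U(t)>m\}.
\end{align*}
The \emph{capped} CUSUM $X$ starts at $0$ and follows $\dd X=-\beta\one_{\{X>0\}}\dd\Lambda$ between orders. At the $n$-th order, its new value and its overflow are
\[
X(T_n)=\big(X(T_n-)+Z_n\big)\wedge m,\qquad O_n=\big(X(T_n-)+Z_n-m\big)^+\in[0,D].
\]
The \emph{randomized CUSUM rule} raises the alarm with probability $O_n/D$:
\[
T^*_m=\inf\{T_n:\ \xi_n<O_n/D\}.
\]
\end{defi}

\begin{rque}\label{r:source}
With $\beta=(\rho-1)/\log\rho$, the rules $\hat T_m$ and $\widetilde T_m$ are those of \cite{chl}. Take $D=2$, $\lambda^1=0$ and $\lambda^2=1$, so that both limits are always exhausted together. Then $\E\rho^{U(t)}=e^{(\rho-1)^2t}$, so $\rho^U$ is not a density process. For $0<m<1$ the first order triggers $\hat T_m$, so $\E N(\hat T_m)=2$, whereas Theorem 3.2 of \cite{chl} gives $1$. We use none of the detection theorems of \cite{chl}.
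\end{rque}

We first give the Average Run Lengths. Under (IID), let $F$ be the distribution function with density $y\mapsto\sum_{z>y}\nu^z$ on $[0,D]$. Set $W=\Wb=0$ on $(-\infty,0)$ and
\[
W(x)=\sum_{n\ge0}\beta^{-n-1}F^{*n}(x),\qquad \Wb(x)=\int_0^xW(y)\,\dd y,\qquad x\ge0 .
\]
The series converges because $F^{*n}(x)\le x^n/n!$. The function $W$ is positive, continuous and nondecreasing on $[0,\infty)$, and $(\beta-1)W<1$. Its renewal equation reads
\begin{equation}\label{e:W}
\beta W(x)-\sum_z\nu^z\big(\Wb(x)-\Wb(x-z)\big)=1,\qquad x\ge0 .
\end{equation}
It is the scale function of $-U$ in activity time. For $D=1$ it is the function used in \cite{els}.

\begin{theo}[Average Run Length]\label{t:arl}
Under (IID), for every $m\ge0$,
\[
\E N(\widetilde T_m)=\Wb(m),\qquad \E N(T^*_m)=\frac{(m+D)W(m)-\Wb(m)}{1-(\beta-1)W(m)} .
\]
\end{theo}
\begin{proof}See Appendix \ref{app:3}. The first formula is a known exit identity for reflected L\'evy processes \cite{pistorius}.\end{proof}

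The next theorem is the main result.

\begin{theo}[Optimality at every horizon]\label{t:main}
Assume (Cox) or (IID), or more generally that the process $\nu$ is $\F_0$-measurable. Let $\beta\ge1$ and $m\ge0$.
\begin{enumerate}
\item[(i)] $C^+_\beta(T^*_m)=m+D$. A stopping time with $C^+_\beta(\tau)<D$ is almost surely zero.
\item[(ii)] Every stopping time with $C^+_\beta(\tau)\le m+D$ satisfies
\begin{equation}\label{e:main}
\PP\big(\Lambda(\tau)\le s\mid\F_0\big)\ \ge\ \PP\big(\Lambda(T^*_m)\le s\mid\F_0\big)\qquad\text{for all } s\ge0 .
\end{equation}
In particular $\E N(\tau)\le\E N(T^*_m)$. Under (Cox), moreover,
\begin{equation}\label{e:calendar}
\PP(\tau\le T)\ \ge\ \PP(T^*_m\le T)\qquad\text{for all } T\ge0 .
\end{equation}
\item[(iii)] $C^+_\beta(\hat T_m)\le m+D$. If $C^+_\beta(\tau)\le m$, the conclusions of (ii) hold with $\hat T_m$ in place of $T^*_m$.
\end{enumerate}
\end{theo}
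\begin{proof}See Appendix \ref{app:3}.\end{proof}

Thus nothing is gained by making the threshold depend on the remaining time, by weighting depths differently, or by estimating the disorder. The horizon matters only for the choice of $m$.

\begin{coro}[Minimax rules for an increase]\label{c:minimax}
Let $\beta\ge1$.
\begin{enumerate}
\item[(i)] Assume (Cox), and let $T>0$ and $\alpha\in(0,1)$. There is a smallest $m\ge0$ with $\PP(T^*_m\le T)\le\alpha$. For this $m$, the rule $T^*_m$ minimizes $C^+_\beta(\tau)$ subject to $\PP(\tau\le T)\le\alpha$.
\item[(ii)] Assume (IID), and let $\pi>0$. There is a smallest $m\ge0$ with $\E N(T^*_m)\ge\pi$. For this $m$, the rule $T^*_m$ minimizes $C^+_\beta(\tau)$ subject to $\E N(\tau)\ge\pi$.
\end{enumerate}
\end{coro}
\begin{proof}See Appendix \ref{app:3}.\end{proof}

For a decrease, the statistic reaches its threshold without overshoot. Under a run length constraint no randomization is needed.

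\begin{theo}[Minimax rule for a decrease]\label{t:down}
Assume (IID) and let $0<\beta\le1$. Every stopping time satisfies $\E N(\tau)\le\Wb\big(C^-_\beta(\tau)\big)$, and $C^-_\beta(\widetilde T_m)=m$. Hence, if $\Wb(m)=\pi$, the rule $\widetilde T_m$ minimizes $C^-_\beta(\tau)$ subject to $\E N(\tau)\ge\pi$.
\end{theo}
\begin{proof}See Appendix \ref{app:3}.\end{proof}

\section{Quantitative Results: How Much Can Be Hidden}\label{s:sqrt}

In this section the score is $C^+_1$, the full undetected excess.

\subsection{Arbitrary intensities}

Here we assume neither (Cox) nor (IID), so each side and depth may have its own Hawkes intensity. We also allow a limit on the strength of the disorder: $C^+_{1,K}$ denotes $C^+_1$ with $\mathcal R^+$ replaced by $\mathcal R^+_K$, and $C^+_{1,\infty}=C^+_1$. False alarms are measured through
\[
[N](t)=\sum_{T_n\le t}Z_n^2,
\]
which is the number of events when $D=1$.

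\begin{theo}[Square-root law]\label{t:sqrt}
Under Assumptions \ref{a:standing} alone, for all $\gamma>0$ and $K\in(1,\infty]$,
\[
\sqrt\gamma-\frac{D}{K-1}\ \le\ \inf\big\{C^+_{1,K}(\tau):\ \E[N](\tau)\ge\gamma\big\}\ \le\ \sqrt\gamma+D .
\]
The rule $\hat T_m$ with $\beta=1$ and $m=\sqrt\gamma$ meets the constraint and the upper bound.
\end{theo}
\begin{proof}See Appendix \ref{app:4}.\end{proof}

The lower bound uses the same multipliers against every detector, namely
\[
\rho^z(t)=1+\frac{z}{\hat U(t-)+D/(K-1)} .
\]
The trader is most aggressive when the CUSUM is low, and slows down as it rises. Large multipliers are not essential: if he can at most double the intensities, the value falls by at most $2D$.

\subsection{A long trading session}

For self-exciting flows, \eqref{e:main} is exact in activity time. In calendar time it yields the sharp constant.

\begin{coro}\label{c:session}
Assume (IID), and that $\Lambda(T)/T\to\ell\in(0,\infty)$ in probability. Put $\varsigma^2=\sum_zz^2\nu^z$. For $\alpha\in(0,1)$ define $c_\alpha$ by $\PP(\sup_{[0,1]}|B|\ge c_\alpha)=\alpha$, where $B$ is a standard Brownian motion. Then, as $T\to\infty$,
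\[
\inf\big\{C^+_1(\tau):\ \PP(\tau\le T)\le\alpha\big\}\ \sim\ c_\alpha\,\varsigma\sqrt{\ell T}.
\]
\end{coro}
\begin{proof}See Appendix \ref{app:4}.\end{proof}

For a linear Hawkes flow of orders with baseline $\mu$, branching ratio $r<1$ and i.i.d.\ depths, the right-hand side is $c_\alpha\sqrt{\mu T\,\E[Z_1^2]/(1-r)}$. At $\alpha=0.05$ one has $c_\alpha\approx2.24$.

\subsection{Comparison with a CUSUM tuned to a fixed increase}

\begin{prop}\label{p:leak}
Assume (IID), and let $\hat T_m$ be the ordinary CUSUM rule with slope $\beta>1$. Then
\[
C^+_1(\hat T_m)\ \ge\ (1-1/\beta)\,\E N(\hat T_m).
\]
\end{prop}
\begin{proof}See Appendix \ref{app:4}.\end{proof}

Take $D=1$ and a mean run length of $10\,000$ events. The CUSUM tuned to $\rho=1.5$, the value used in \cite{chl}, has $\beta\approx1.233$ and can be made to let through at least $1890$ added events on average. By Theorem \ref{t:sqrt}, the minimax figure lies between $100$ and $101$. The tuned rule is of course faster against the disorder it was designed for. The slope $\beta$ should therefore be set to the flow rate that one is prepared to ignore.

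\section{Conclusion and discussions}

With simultaneous jumps, the CUSUM of the total count is no longer a likelihood statistic, but it is the right statistic for limiting undetected liquidity consumption. Against adaptive increases, its randomized version is optimal at every horizon: in calendar time under (Cox), and in activity time under (IID). Against adaptive decreases, its ordinary version is minimax under (IID) and a run length constraint.

The results require known reference intensities and bounded depths, and they treat the two directions separately. We do not claim optimality at every horizon for decreases. For self-exciting flows on a calendar horizon we obtain only the asymptotic statement of Corollary \ref{c:session}. An order then also changes the activity time that remains, and the exact solution is left open.

\appendix
\section{Appendix}

The process $\Lambda$ is continuous, strictly increasing and unbounded. Changing time by its inverse preserves stopping times, predictability, the rules of Definition \ref{d:rules} and the criteria \eqref{e:crit}. Unless calendar time is mentioned, we therefore assume that $\Lambda(t)=t$.

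Then $J^z$ has intensity $\nu^z$, with $\nu^D>0$ and $\sum_z\nu^z\le\sum_zz\nu^z=1$, and $\mathcal S$ is the set of bounded stopping times. On bounded intervals, $N$ has all exponential moments and each $L^\rho$ is a positive square-integrable martingale. Also $\E N(\tau)=\E\tau$ for every stopping time. We write $\varepsilon=+1$ for increases and $\varepsilon=-1$ for decreases.

\subsection{The budget of a detector}

\begin{lemma}\label{l:budget}
Suppose that $C^\varepsilon_\beta(\tau)\le d<\infty$. There is an adapted c\`adl\`ag process $V$ such that:
\begin{enumerate}
\item[(a)] $0\le V\le d$, and $V(t)=0$ for $t\ge\tau$;
\item[(b)] with $Y=V+\varepsilon U(\cdot\wedge\tau)$, the process $L^\rho Y$ is a supermartingale for every $\rho\in\mathcal R^\varepsilon$;
\item[(c)] if $\varepsilon=+1$, then $V(t)\ge D$ for $t<\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=\varepsilon U(\cdot\wedge\tau)$ and, for each fixed $t$,
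\[
V^0(t)=\operatorname*{ess\,sup}_{\rho\in\mathcal R^\varepsilon,\ \sigma\in\mathcal S,\ \sigma\ge t}\E^\rho[G(\sigma)-G(t)\mid\F_t].
\]
Then $0\le V^0(t)\le d$, and $V^0(t)=0$ on $\{\tau\le t\}$.

Two pairs $(\rho,\sigma)$ can be combined after time $t$ along any event of $\F_t$. The family is thus directed upwards, and $V^0(t)$ is an increasing limit along some sequence $(\rho_n,\sigma_n)$. Let $s<t$ and $\rho\in\mathcal R^\varepsilon$. In the definition of $V^0(s)$, use $\rho$ up to $t$, then $\rho_n$, and stop at $\sigma_n$. Monotone convergence gives
\[
V^0(s)\ge\E^\rho[G(t)-G(s)+V^0(t)\mid\F_s].
\]
Hence $L^\rho(V^0+G)$ is a supermartingale for every $\rho\in\mathcal R^\varepsilon$, including $\rho\equiv1$.

Under the usual conditions, the right limits of a supermartingale along the rationals form a c\`adl\`ag supermartingale \cite[Proposition 1.3.14]{ks}. Define $V(t)$ as the limit of $V^0(r)$ as $r\downarrow t$ through rationals $r>t$. Since $L^\rho$ and $G$ are right-continuous, (a) and (b) follow.

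For (c) it suffices to show that $V^0(t)\ge D$ on $\{\tau>t\}$. Fix $h>0$ and $K>1$. Take $\rho^D=K$, $\rho^z=1$ for $z<D$, and $\sigma=(\tau\vee t)\wedge(t+h)$. Let $A=\{J^D(\sigma)=J^D(t)\}$. On $\{\tau>t\}$ we have $G(\sigma)-G(t)\ge D\one_{A^c}-\beta h$. On $A$ we have $L^\rho(\sigma)/L^\rho(t)=\exp(-(K-1)\int_t^\sigma\nu^D\dd s)$. Therefore, on $\{\tau>t\}$,
\[
V^0(t)\ge D-\beta h-D\,\E\Big[e^{-(K-1)\int_t^\sigma\nu^D\dd s}\,\Big|\,\F_t\Big].
\]
On this event $\sigma>t$, so the integral is positive. Let $K\to\infty$ and then $h\to0$.
\end{proof}

The next lemma bounds the growth of any concave function of the budget. The bound is the growth obtained when each order moves the budget by exactly its depth.

\begin{lemma}\label{l:concave}
Let $V$ be as in Lemma \ref{l:budget}. Let $\varphi:\mathbb R\to\mathbb R$ be concave and nondecreasing, and let $\varphi'$ be either its left or its right derivative. Let $k$ be a bounded deterministic Lipschitz function, and put $S=V-k$. Then
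\[
\Phi(t)=\varphi\big(S(t\wedge\tau)\big)-\int_0^{t\wedge\tau}\Big[(\varepsilon\beta-\dot k)\varphi'(S)+\sum_z\nu^z\big(\varphi(S-\varepsilon z)-\varphi(S)\big)\Big]\dd s
\]
is a supermartingale under $\PP$.
\end{lemma}

\begin{proof}
For $\rho\in\mathcal R^\varepsilon$, integration by parts gives
\begin{equation}\label{e:girsanov}
\dd Y+\sum_z(\rho^z-1)\Delta Y\,\dd J^z=\frac{\dd(L^\rho Y)-Y_-\,\dd L^\rho}{L^\rho_-}.
\end{equation}
By Lemma \ref{l:budget}(b), this is the differential of a local supermartingale.

Put $H=\varphi'(S_-)$ and $H^z=\varphi'(S_--\varepsilon z)$. These processes are predictable, bounded and nonnegative. By concavity, $H^z\ge H$ if $\varepsilon=+1$ and $H^z\le H$ if $\varepsilon=-1$. So for $\eta>0$ the multipliers $\rho^z=(H^z+\eta)/(H+\eta)$ belong to $\mathcal R^\varepsilon$. Multiplying \eqref{e:girsanov} by $H+\eta$ shows that $\Xi+\eta Y$ is a local supermartingale, where $\Xi(0)=0$ and
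\[
\dd\Xi=H\,\dd Y+\sum_z(H^z-H)\Delta Y\,\dd J^z .
\]
Both $\Xi$ and $Y$ are constant after $\tau$.

By the It\^o formula for convex functions \cite[Chapter IV, Theorem 66]{protter}, the process $\varphi(S)-\int H\,\dd S$ is nonincreasing, and its jumps are $\varphi(S)-\varphi(S_-)-H\Delta S$. The formula is stated for left derivatives; the other case follows on replacing $S$ by $-S$.

On $(0,\tau]$ we have $\dd S=\dd Y-\varepsilon\,\dd N+(\varepsilon\beta-\dot k)\dd t$. At an order of depth $z$ we have $S=S_--\varepsilon z+\Delta Y$, and concavity gives $\varphi(S)\le\varphi(S_--\varepsilon z)+H^z\Delta Y$. Keep only those jumps of the nonincreasing process that occur at orders. This yields, on $(0,\tau]$,
\begin{align*}
\dd\varphi(S)&\le H\,\dd Y+(\varepsilon\beta-\dot k)H\,\dd t+\sum_z\big(\varphi(S)-\varphi(S_-)-H\Delta Y\big)\dd J^z\\
&\le\dd\Xi+(\varepsilon\beta-\dot k)H\,\dd t+\sum_z\big(\varphi(S_--\varepsilon z)-\varphi(S_-)\big)\dd J^z ,
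\end{align*}
where each inequality means that the difference is a nondecreasing process.

After compensating the last sum, we see that $\Phi+\eta Y$ is a local supermartingale minus a nondecreasing process. On $[0,t]$ its absolute value is at most a constant times $1+N(t)$, so it is a supermartingale. Let $\eta\to0$.
\end{proof}

\subsection{A comparison principle for truncated means}

In this subsection $\beta\ge1$ and $d\ge D$. For $t>0$ and $\kappa\in[D,d]$, call
\[
k(s)=\max\{D,\ \kappa-\beta(t-s)\},\qquad 0\le s\le t,
\]
a \emph{characteristic}, and extend it by $\kappa$ after $t$. For almost every $s\le t$, either $\dot k(s)=\beta$, or $\dot k(s)=0$ and $k(s)=D$. Define
\begin{equation}\label{e:Gamma}
\Gamma^k_s(v)=\sum_z\nu^z(s)\big[v\wedge(k(s)+z)-v\wedge k(s)\big]+\big(\dot k(s)-1\big)\frac{v\wedge D}{D}.
\end{equation}
Then $\Gamma^k_s(0)=0$. Since $(v-z)\wedge k=v\wedge(k+z)-z$ and $\sum_zz\nu^z=1$, we also have
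\begin{equation}\label{e:Gamma2}
\Gamma^k_s(v)=\dot k(s)+\sum_z\nu^z(s)\big[(v-z)\wedge k(s)-v\wedge k(s)\big]\qquad\text{for } v\ge D .
\end{equation}
For an adapted c\`adl\`ag process $V$ with values in $[0,d]$, put
\[
\Theta^{V,k}(s)=V(s)\wedge k(s)-\int_0^s\Gamma^k_r\big(V(r)\big)\,\dd r,\qquad 0\le s\le t .
\]

\begin{lemma}\label{l:compare}
Assume that $\nu$ is $\F_0$-measurable. Let $V$ and $V'$ be adapted c\`adl\`ag processes with values in $[0,d]$ and $V(0)\le V'(0)$. Suppose that, for every characteristic, $\Theta^{V,k}$ is a supermartingale and $\Theta^{V',k}$ is a submartingale. Then
\[
\E[V(t)\wedge\kappa\mid\F_0]\le\E[V'(t)\wedge\kappa\mid\F_0]\qquad\text{for all } t\ge0,\ \kappa\ge D .
\]
\end{lemma}

\begin{proof}
Let $\delta(s,\kappa)=\E[V(s)\wedge\kappa-V'(s)\wedge\kappa\mid\F_0]$. We compute it from a regular conditional law of the paths of $(V,V')$, so that it is jointly measurable. Note that $\delta(0,\kappa)\le0$, and that $\delta(s,\kappa)=\delta(s,d)$ for $\kappa\ge d$.

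Fix $t>0$ and $\kappa\in[D,d]$, with characteristic $k$. Integrate $e^{2s}$ against the bounded supermartingale $\Theta^{V,k}-\Theta^{V',k}$, integrate by parts, and condition on $\F_0$. Since $\nu$ is $\F_0$-measurable,
\begin{multline*}
e^{2t}\delta(t,\kappa)\le\int_0^te^{2s}\Big\{\Big(2-\sum_z\nu^z(s)\Big)\delta\big(s,k(s)\big)\\
+\sum_z\nu^z(s)\,\delta\big(s,k(s)+z\big)+\frac{\dot k(s)-1}{D}\,\delta(s,D)\Big\}\dd s .
\end{multline*}
When $\dot k(s)=\beta$, all coefficients in the braces are nonnegative. When $\dot k(s)=0$, we have $k(s)=D$, so the first and last terms merge. Their combined coefficient is $2-\sum_z\nu^z(s)-1/D\ge0$. In both cases we may bound each $\delta$ by its positive part. Hence the bounded nondecreasing function
\[
a(t)=\sup_{s\le t}\ \sup_{\kappa\ge D}\ \E\big[\delta(s,\kappa)^+\big]
\]
satisfies $a(t)\le(2+D+\beta)\int_0^ta(s)\,\dd s$. By Gronwall's lemma, $a\equiv0$.
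\end{proof}

\subsection{Proofs of the results of Section \ref{s:detect}}\label{app:3}

The budget of the randomized rule is
\[
V^*(t)=\big(m+D-X(t)\big)\one_{\{t<T^*_m\}} .
\]
It starts at $m+D$. Before the alarm it lies in $[D,m+D]$, and between orders it rises at speed $\beta$ until it reaches $m+D$. At an order of depth $z$, let $y=V^*_--z\ge0$. If $y\ge D$, the new value is $y$. Otherwise the overflow is $D-y$, so the new value is $D$ with probability $y/D$ and $0$ with probability $1-y/D$. We will use this in the following form.
\begin{itemize}
\item[($*$)] Let $g$ be affine on $[0,D]$. At an order of depth $z$ occurring no later than $T^*_m$, the mean of $g(V^*)$ over the random number $\xi_n$ is $g(V^*_--z)$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:arl}]
The process $\widetilde U$ rises at speed $\beta$ and jumps from $x$ to $(x-z)^+$ at rate $\nu^z$. By \eqref{e:W}, the process $\Wb(\widetilde U(t))-t$, stopped at $\widetilde T_m$, is a martingale. Hence $\E\widetilde T_m\le\Wb(m)$. Since $\widetilde U(\widetilde T_m)=m$, bounded convergence gives equality.

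For the second formula let
\[
g(v)=\frac{W(m)\,v-\Wb(v-D)}{1-(\beta-1)W(m)} .
\]
This function is linear on $[0,D]$ and continuously differentiable on $[D,m+D]$, with $g(0)=0$ and $g'(m+D)=0$. By \eqref{e:nu} and \eqref{e:W},
\[
\beta g'(v)+\sum_z\nu^z\big(g(v-z)-g(v)\big)=-1,\qquad D\le v\le m+D .
\]
By ($*$), the process $g(V^*(t))+t\wedge T^*_m$ is a martingale. As $g$ is bounded on $[0,m+D]$, the time $T^*_m$ is integrable and $\E T^*_m=g(m+D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Part (i).} Put $d=m+D$. Apply ($*$) with $g(v)=v$. The process
\begin{equation}\label{e:mart}
V^*(t)+U(t\wedge T^*_m)+\beta\int_0^t\one_{\{V^*(s)=d\}}\dd s
\end{equation}
is constant between orders, and its jumps have mean zero given the past and the depth. It is therefore a martingale under every $\PP^\rho$. Hence
\[
\E^\rho[U(\sigma\wedge T^*_m)-U(\theta\wedge T^*_m)\mid\F_\theta]\le V^*(\theta)\le d,
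\]
that is, $C^+_\beta(T^*_m)\le d$.

Conversely, take all multipliers equal to $K>\beta$, with $\theta=0$ and $\sigma=h$. The last bound reads $(K-\beta)\E^\rho[h\wedge T^*_m]\le d$, so $\PP^\rho(T^*_m>h)\to0$ as $K\to\infty$. By \eqref{e:mart},
\[
\E^\rho U(h\wedge T^*_m)\ge d-d\,\PP^\rho(T^*_m>h)-\beta h .
\]
Letting $K\to\infty$ and then $h\to0$ gives $C^+_\beta(T^*_m)=d$.

If $C^+_\beta(\tau)<D$, parts (a) and (c) of Lemma \ref{l:budget} force $\tau=0$.

\medskip
\emph{Part (ii).} Let $V$ be the budget of $\tau$ given by Lemma \ref{l:budget} with $d=m+D$, and let $k$ be a characteristic. Apply Lemma \ref{l:concave} with $\varphi(x)=x\wedge0$ and $\varphi'(x)=\one_{\{x<0\}}$. The process $V\wedge k=k+\varphi(V-k)$ vanishes from $\tau$ on. Hence
\[
V(s)\wedge k(s)-\int_0^{s\wedge\tau}\Big[\dot k+(\beta-\dot k)\one_{\{V<k\}}+\sum_z\nu^z\big((V-z)\wedge k-V\wedge k\big)\Big]\dd r
\]
is a supermartingale. Before $\tau$ we have $V\ge D$. So $V<k$ implies $k>D$, and then $\dot k=\beta$. The middle term therefore vanishes, and by \eqref{e:Gamma2} the integrand is $\Gamma^k_r(V(r))$. As $\Gamma^k_r(0)=0$, the process $\Theta^{V,k}$ is a supermartingale.

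Now consider $V^*$ before the alarm. Between orders, $V^*\wedge k$ has derivative $\dot k$ almost everywhere. This is clear where $V^*\ge k$. Where $V^*<k$, we have $V^*<d$ and $k>D$, so both move at speed $\beta$. At orders, ($*$) applies to $g(v)=v\wedge k(s)$, because $k(s)\ge D$. By \eqref{e:Gamma2}, the process $\Theta^{V^*,k}$ is a martingale.

Since $V(0)\le d=V^*(0)$, Lemma \ref{l:compare} applies. We take $\kappa=D$ and use
\[
V(t)\wedge D=D\one_{\{\tau>t\}},\qquad V^*(t)\wedge D=D\one_{\{T^*_m>t\}} .
\]
This gives \eqref{e:main}. Integrating over $s$ gives $\E N(\tau)\le\E N(T^*_m)$.

Inequality \eqref{e:main} extends to finite $\F_0$-measurable horizons $s$, by approximating them from above with countably valued ones. In calendar time $\{\tau\le T\}=\{\Lambda(\tau)\le\Lambda(T)\}$, and $\Lambda(T)$ is $\F_0$-measurable under (Cox). This proves \eqref{e:calendar}.

\medskip
\emph{Part (iii).} For $s\le t\le\hat T_m$ we have $U(t)-U(s)\le\hat U(t)\le m+D$. Hence $C^+_\beta(\hat T_m)\le m+D$.

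Suppose that $C^+_\beta(\tau)\le m$. If $m<D$, then $\tau=0$ and there is nothing to prove. Otherwise take $d=m$, let $V$ be the budget of $\tau$, and put $V'(t)=(m-\hat U(t))\one_{\{t<\hat T_m\}}$. Before $\hat T_m$, the process $V'$ rises at speed $\beta$ up to $m$, and jumps from $v$ to $(v-z)^+$ at rate $\nu^z$.

Let $k$ be a characteristic. When $V'=v\ge D$, the compensated drift of $V'\wedge k$ is $\Gamma^k_s(v)$, as for $V^*$. When $V'=v<D$ before the alarm, the drift is
\[
\beta-\sum_z\nu^z(z\wedge v)\ \ge\ \beta-1\ \ge\ (\dot k-1)\frac vD\ =\ \Gamma^k_s(v).
\]
So $\Theta^{V',k}$ is a submartingale. Lemma \ref{l:compare} gives
\[
D\,\PP(\tau>t\mid\F_0)\le\E[V'(t)\wedge D\mid\F_0]\le D\,\PP(\hat T_m>t\mid\F_0),
\]
and we conclude as in (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:minimax}]
In calendar time, under (Cox),
\[
\PP(T^*_m>T)=\E\prod_{T_n\le T}(1-O_n/D).
\]
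Each $O_n$ is continuous in $m$, and the overflows up to $T$ all vanish once $m\ge N(T)$. This probability is thus continuous in $m$ and tends to $1$. Under (IID), $\E N(T^*_m)$ is continuous in $m$ by Theorem \ref{t:arl}, and it is at least $m$. In both cases a smallest feasible $m$ exists.

Let $\tau$ be feasible with a finite score. It is not almost surely zero, so $C^+_\beta(\tau)=m'+D$ for some $m'\ge0$. By Theorem \ref{t:main}(ii), the rule $T^*_{m'}$ is feasible too. Hence $m'\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:down}]
We may assume that $d=C^-_\beta(\tau)$ is finite. Apply Lemma \ref{l:concave} with $\varepsilon=-1$, $k=0$ and $\varphi(v)=-\Wb(d-v)$. This function is concave and nondecreasing, with left derivative $W(d-v)$. With $x=d-V\ge0$, the integrand in the lemma is
\[
-\beta W(x)+\sum_z\nu^z\big(\Wb(x)-\Wb(x-z)\big)=-1,
\]
by \eqref{e:W}. So $\varphi(V(t\wedge\tau))+t\wedge\tau$ is a supermartingale, and
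\[
\E[t\wedge\tau]\le\varphi(d)-\varphi(0)=\Wb(d).
\]
Letting $t\to\infty$ gives $\E N(\tau)\le\Wb(d)$.

For $s\le t\le\widetilde T_m$ we have $U(s)-U(t)\le\widetilde U(t)\le m$, so $C^-_\beta(\widetilde T_m)\le m$. Since $\E N(\widetilde T_m)=\Wb(m)$ and $\Wb$ is strictly increasing on $[0,\infty)$, the inequality just proved gives both $C^-_\beta(\widetilde T_m)=m$ and optimality.
\end{proof}

\subsection{Proofs of the results of Section \ref{s:sqrt}}\label{app:4}

\begin{proof}[Proof of Theorem \ref{t:sqrt}]
Here $\beta=1$, so $U$ is a martingale. Write $\hat U=U+I$ with $I(t)=-\inf_{s\le t}U(s)$. The process $I$ is continuous and increases only on $\{\hat U=0\}$. Hence $\hat U^2=2\int\hat U_-\dd U+[N]$, and
\begin{equation}\label{e:square}
\E\hat U(\sigma)^2=\E[N](\sigma)\qquad\text{for bounded stopping times }\sigma .
\end{equation}

\emph{Upper bound.} Take $m=\sqrt\gamma$ and $\sigma=\hat T_m\wedge n$. Since $[N]\ge N$, we get $\E\sigma\le(m+D)^2$, so $\hat T_m$ is finite. Letting $n\to\infty$ gives $\E[N](\hat T_m)=\E\hat U(\hat T_m)^2\ge\gamma$. The bound $C^+_1(\hat T_m)\le m+D$ holds path by path, as above.

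\emph{Lower bound.} It suffices to treat finite $K$. As in the classical proofs \cite{moustakides,els}, we average the criterion over the times at which the CUSUM is at zero. Put $c=D/(K-1)$, $R=c+\hat U$ and $\rho^z=1+z/R_-$. Then $\rho\in\mathcal R^+_K$ and $L^\rho=\mathcal E(\int\dd U/R_-)$.

Let $Q=ce^{I/c}$. Both $R$ and $L^\rho Q$ start at $c$ and solve the linear equation $\dd y=y_-(\dd U/R_-+\dd I/c)$. Hence $R=L^\rho Q$. The excess rate of this disorder is
\[
b=\sum_zz(\rho^z-1)\nu^z=\frac1{R_-}\sum_zz^2\nu^z .
\]
Let $\tau$ be feasible with $C=C^+_{1,K}(\tau)<\infty$. Put $\sigma=\tau\wedge n$, $\gamma_n=\E[N](\sigma)$ and $\theta_x=\inf\{t:Q(t)>x\}\wedge\sigma$. Since $Q$ is nondecreasing,
\begin{align*}
\gamma_n&=\E\int_0^\sigma Rb\,\dd t=\E^\rho\int_0^\sigma Qb\,\dd t=\int_0^\infty\E^\rho\Big[\int_{\theta_x}^\sigma b\,\dd t\Big]\dd x\\
&\le C\int_0^\infty\PP^\rho(\theta_x<\sigma)\,\dd x\le C\,\E^\rho Q(\sigma)=C\,\E R(\sigma)\le C\big(c+\sqrt{\gamma_n}\big).
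\end{align*}
The last step uses \eqref{e:square} and the Cauchy--Schwarz inequality. Therefore $C\ge\gamma_n/(c+\sqrt{\gamma_n})\ge\sqrt{\gamma_n}-c$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:session}]
We use calendar time, with $\beta=1$. After the change to activity time, $U$ is a centred compound Poisson process with variance $\varsigma^2$ per unit time. The function $\Psi(x)=\PP(\sup_{[0,1]}|B|\ge x)$ is continuous and strictly decreasing on $(0,\infty)$.

Fix $x>0$ and put $m=x\varsigma\sqrt{\ell T}$. By Donsker's theorem and L\'evy's identity in law between $B-\inf B$ and $|B|$,
\[
\PP\big(\Lambda(\hat T_m)\le u\ell T\big)\to\Psi(x/\sqrt u)\qquad\text{for every } u>0 .
\]
If $x>c_\alpha$, choose $u>1$ with $\Psi(x/\sqrt u)<\alpha$. Since $\PP(\Lambda(T)>u\ell T)\to0$, the rule $\hat T_m$ is feasible for large $T$. Its score is at most $m+D$.

If $x<c_\alpha$, choose $u<1$ with $\Psi(x/\sqrt u)>\alpha$. By Theorem \ref{t:main}(iii), every $\tau$ with $C^+_1(\tau)\le m$ satisfies
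\[
\PP(\tau\le T)\ge\PP\big(\Lambda(\hat T_m)\le u\ell T\big)-\PP\big(\Lambda(T)<u\ell T\big).
\]
The right-hand side does not depend on $\tau$ and exceeds $\alpha$ for large $T$. So no such rule is feasible. Let $x$ tend to $c_\alpha$ from each side.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:leak}]
Let $A(t)=\int_0^t\one_{\{\hat U(s)=0\}}\dd s$, so that $\hat U=U+\beta A$. Take expectations at $\hat T_m\wedge n$, use $\hat U\ge0$, and let $n\to\infty$. This gives
\[
\E A(\hat T_m)\ge(1-1/\beta)\,\E\hat T_m .
\]
Now take all multipliers equal to $K$ on $\{\hat U_-=0\}$ and to $1$ elsewhere. Under (IID), $\hat U$ alternates between exponential holding times at $0$ and i.i.d.\ excursions. The disorder divides the mean holding time by $K$ and leaves the law of the excursions unchanged. So the number of holding periods before the alarm keeps its law, and the expected excess is
\[
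(K-1)\lim_{n\to\infty}\E^\rho A(\hat T_m\wedge n)=(1-1/K)\,\E A(\hat T_m).
\]
Let $K\to\infty$.
\end{proof}

\end{document}
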